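\documentclass{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Finding any significant rule with Fisher's exact test is
quasi-NP-hard under randomized reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fisher's exact test is a standard way to evaluate dependency rules in
binary data. A single test can be made fast, but the number of rules is
exponential. We ask whether one can efficiently find even one
significant rule, when the data is known to contain an extremely
significant one. The antecedent is a set of non-negated attributes, and
the consequent is any other attribute or its negation. We show that the
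answer is negative in the worst case, unless $NP$ has randomized
quasi-polynomial algorithms. Under this assumption, no randomized
quasi-polynomial algorithm can distinguish data of $n$ rows where some
rule has $p\leq\exp(-n^{1-o(1)})$ from data where every rule has
$0.49<p<0.51$. Since no $p$-value is below $2^{-n}$, the gap is nearly
the widest possible. In the hard data sets, all attributes have relative
frequency close to one, but all expected counts are large. The proof is
based on a new quasi-random probabilistically checkable proof, whose
error is smaller than any inverse power of its length.
\end{abstract}

\section{Introduction}

A basic task in data mining is to find out whether the attributes of a
binary data set depend on each other. The dependencies are commonly
expressed as rules $X\rightarrow A$ and $X\rightarrow\neg A$, where $X$
is a non-empty set of attributes, all required to be true, and
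$A\notin X$ is another attribute \cite{tutorial}. With the notations of
Table \ref{notations}, Fisher's exact test gives the first rule the
$p$-value
$$p_F(X\rightarrow A)=\sum_{i\geq m(XA)}
\frac{\binom{m(X)}{i}\binom{n-m(X)}{m(A)-i}}{\binom{n}{m(A)}}.$$
For the second rule, $\neg A$ takes the place of $A$. We always have
$p_F\geq 2^{-n}$.

The cost of a single test is well understood. H\"am\"al\"ainen
\cite{ham} gave upper bounds for $p_F$ that can be evaluated in constant
time from tabulated factorials, and fast certified methods now exist for
many related tests \cite{abraham}. The problem that motivated
\cite{ham} was to search for all sufficiently significant rules without
fixing the consequent. It remains to ask whether this search can avoid
testing a vast number of rules. A user would often be content with much
less than the best rule. One could hope that an overwhelming dependency
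always leaves some significant trace that is easy to find.

The earlier hardness results do not exclude this. For a fixed
consequent, exact optimization is $NP$-hard with the $\chi^2$-measure
\cite{morishitasese} and with the reliable fraction of information
\cite{mandros}. It is also $NP$-hard to find a conjunction, or even a
halfspace, that agrees with a fixed class on a fraction
$\frac12+\epsilon$ of the rows, when some conjunction agrees on a
fraction $1-\epsilon$ \cite{fgrw}. However, an advantage of order
$n^{-1/2}$ is already significant. More importantly, these results put
no limit on the dependencies among the other attributes, which encode
the hard instance. When the consequent is free, each such dependency is
a valid discovery. Small linear dependencies over $\F_2$ are $W[1]$-hard
to detect under randomized reductions \cite{evenset}. But a parity of
balanced attributes is visible to rules only if its length is
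$\mathcal{O}(\log n)$, and then it can be found by enumeration in
quasi-polynomial time. (Quasi-polynomial means
$2^{(\log N)^{\mathcal{O}(1)}}$ for inputs of size $N$.)

In this paper, we show that the hope fails almost as badly as it can. We
give a randomized quasi-polynomial reduction from satisfiability to data
sets, with the following two outcomes (Theorem \ref{main}).
\begin{itemize}
\item If the formula is satisfiable, some rule has
$p_F\leq\exp(-n^{1-o(1)})$.
\item Otherwise every rule, of any length and with any consequent, has
$p_F=\frac12+o(1)$.
\end{itemize}
In the second case nothing is significant, even without a correction for
multiple testing. Thus, unless $NP$ has randomized quasi-polynomial
algorithms, no quasi-polynomial search is guaranteed to find a rule with
$p_F\leq 0.49$, even when there is one with
$p_F\leq\exp(-n^{0.99})$. This is a worst-case result, and the
attributes in the hard data sets are true on all but a fraction
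$n^{-o(1)}$ of the rows.

The difficulty is to write a formula into the data so that no rule
notices its presence, unless it is satisfiable. Our idea is to let the
zeros on a row be the queries of a probabilistically checkable proof
(PCP). For an unsatisfiable formula, the queries should avoid every set
of positions with the same probability as independent queries do. Such
\emph{quasi-random} PCPs were introduced by Khot \cite{khot}. His PCP
has subexponential length, a constant number of queries, and a small
constant error. We need an error far below the inverse of the length,
and obtain it with quasi-polynomial length and polylogarithmically many
queries (Theorem \ref{tuples}). From Khot we take the plan of starting
from the minimum distance of a code, passing to homogeneous constraints
on a polynomial, and combining a low-degree test with the Hadamard code.
Curves of high degree have been used to reduce the error of low-degree
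tests by Moshkovitz \cite{moshkovitz}. The new parts are a test that
hides all constraints in one random ruled surface, and a design of the
data that keeps the sampling noise below the resolution of Fisher's
test.

Section \ref{sectuples} constructs the quasi-random queries. Section
\ref{secdata} turns them into data sets and derives the consequences for
the search. Section \ref{secconcl} concludes with the limits of the
result.

\begin{table}
\caption{Notations. The logarithm $\log$ has base 2.}
\label{notations}
\begin{center}
\small{
\begin{tabular}{ll}
$n$, $d$&numbers of rows and attributes\\
$m(X)$&number of rows where all attributes of $X$ are true\\
$P(X)=m(X)/n$&relative frequency of $X$\\
$\delta(X,A)=P(XA)-P(X)P(A)$&leverage\\
$N$&size of the input formula\\
$\F$&a finite field of characteristic 2\\
$\Pr$, $\Ex$&probability and expectation over random choices\\
\end{tabular}
}
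\end{center}
\end{table}

\section{Quasi-random queries}
\label{sectuples}

The construction uses two published results. By a \emph{line} in $\F^M$
we mean a map $\ell(u)=x+uy$, $u\in\F$. In a random line, $x$ and $y$
are independent and uniform.

\medskip\noindent
\textbf{Minimum distance} \cite{austrinkhot}. \emph{There are a constant
$0<\eta<1$ and a polynomial-time reduction that maps a Boolean formula
to a binary linear code and a number $\rho_1\geq\eta$. The relative
minimum distance of the code is at most $\rho_1$ if the formula is
satisfiable, and at least $(1+\eta)\rho_1$ otherwise.}

\medskip\noindent
\textbf{Low-degree test} \cite{arorasudan,hkss}. \emph{There is an
absolute constant $C$ with the following property. Let $M\geq2$,
$D\geq1$, $0<\xi<1$, $|\F|\geq(2MD/\xi)^C$, and $f:\F^M\to\F$. Suppose
that, on average over random lines $\ell$, the best univariate
polynomial of degree at most $D$ agrees with $f\circ\ell$ on at least a
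fraction $\xi$ of $\F$. Then some polynomial of total degree at most $D$
agrees with $f$ on at least a fraction $(\xi/2)^C$ of $\F^M$.}

\medskip
Throughout, the formula size $N$ is sufficiently large. We first widen
the gap of the code. By repeating coordinates, appending zeros, and
decreasing $\eta$, we may assume that its length is $N_1\geq N$ and that
$(1+\eta)\rho_1\leq1$. Take its $j$th tensor power, where
$j=\lfloor\log\log N_1/(5\log(1/\eta))\rfloor$. This raises the relative
distance to the power $j$. Append zeros up to length $2^k$, where
$k=\lceil j\log N_1\rceil+1$, and put $\rho=\rho_1^jN_1^j/2^k$ and
$\gamma=(1+\eta)^j$. The new code has relative distance at most $\rho$
if the formula is satisfiable, and at least $\gamma\rho$ otherwise. For
an absolute constant $c_0>0$,
\begin{equation}
\label{codepar}
\log N\leq k=\mathcal{O}(\log N\log\log N),\quad
\rho\geq k^{-1/4},\quad \gamma\geq k^{c_0},\quad \gamma\rho\leq\tfrac12.
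\end{equation}
We fix the parameters
$$r=k^3,\quad |\F|=2^{2r^2},\quad \tau=2^{-2r},\quad D=3k+1,\quad
M=3k+1+r+rk.$$
A \emph{global polynomial} is a polynomial over $\F$ in $M$ variables
with total degree at most $D$.

The first lemma translates the code into local conditions on a global
polynomial. A \emph{constraint} is a list of $3r$ points of $\F^M$, not
necessarily distinct, together with homogeneous linear equations for the
$3r$ values at these points. It is essential that the lemma excludes
\emph{every} non-zero polynomial in the unsatisfiable case. The proof
uses the sum-check identities of \cite{lfkn}.

\begin{lemma}
\label{constraints}
In time $2^{\mathcal{O}(k)}$ one can sample a constraint such that the
following holds. If the formula is satisfiable, some non-zero global
polynomial satisfies the constraint with probability at least
$(1-\rho)^{r^2}$. Otherwise every non-zero global polynomial satisfies
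it with probability at most $2(1-\gamma\rho)^{r^2}$.
\end{lemma}

\begin{proof}
Take a parity-check matrix of the code with rows and columns indexed by
$\{0,1\}^k$, and let $H(a,b)$ be its multilinear extension. Name the $M$
variables
$$v_0,\hdots,v_k,\ w_1,\hdots,w_r\in\F,\qquad
a,\ b,\ y_1,\hdots,y_r\in\F^k.$$
Given a global polynomial $G$, define $g_i(a,b)$ by substituting $v_i=1$
and zero for all other variables except $a$ and $b$. Define $f(y_1)$ by
substituting $w_1=1$ and zero for all other variables except $y_1$.
Write $b^{i,0}$ and $b^{i,1}$ for $b$ with its $i$th coordinate replaced
by 0 and 1. Consider the following identities, where $i=1,\hdots,k$ on
the second and fourth lines:
\begin{align*}
G&=\textstyle\sum_{i=0}^kv_ig_i(a,b)+\sum_{j=1}^rw_jf(y_j),\\
f(b)&=(1-b_i)f(b^{i,0})+b_if(b^{i,1}),\\
g_k(a,b)&=H(a,b)f(b),\\
g_{i-1}(a,b)&=g_i(a,b^{i,0})+g_i(a,b^{i,1}),\\
g_0(a,b)&=0.
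\end{align*}
The constraint requires that they all hold at one uniformly random point
of $\F^M$. In addition, it makes $r$ independent \emph{weight checks}. A
weight check requires $G=0$ at a point where $v$, $a$, and $b$ are zero,
$w$ is uniform in $\F^r$, and $y_1,\hdots,y_r$ are uniform in
$\{0,1\}^k$. Altogether these are homogeneous linear equations for
$2r+5k+3\leq3r$ values of $G$, and we pad the list to $3r$ points.

Suppose that the formula is satisfiable. Let $f$ be the multilinear
extension of a non-zero codeword of relative weight at most $\rho$.
Define $g_k,\hdots,g_0$ by the third and fourth lines, and $G$ by the
first. Then $G\neq0$ and its degree is at most $D$. The polynomial
\begin{equation}
\label{gzero}
g_0(a,b)=\sum_{b'\in\{0,1\}^k}H(a,b')f(b')
\end{equation}
is multilinear in $a$ and vanishes on $\{0,1\}^k$, so it is zero. Thus
all identities hold, and each weight check is passed with probability at
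least $(1-\rho)^r$.

Suppose that the formula is unsatisfiable, and let $G\neq0$. The
identities have degree at most $2D$. If one of them is false, it holds
at the random point with probability at most
$2D/|\F|\leq2^{-r^2}\leq(1-\gamma\rho)^{r^2}$. If all are true, then $f$
is multilinear and determines $G$ linearly. Hence its values on
$\{0,1\}^k$ form a non-zero vector. By (\ref{gzero}), this vector
satisfies the parity checks. Expanding it in a basis of $\F$ over
$\F_2$, we see that its support contains the support of a non-zero
codeword. Therefore all weight checks are passed with probability at
most
$$\left((1-\gamma\rho)^r+|\F|^{-1}\right)^r\leq2(1-\gamma\rho)^{r^2}.$$
\end{proof}

Next we put the low-degree test into a form that allows several values
at each point. The argument is a standard one, as in \cite{arorasudan}.

\begin{lemma}
\label{lists}
Let a set $S(x)\subseteq\F$ of size at most $\tau^{-2}$ be given for
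each $x\in\F^M$. There is a family $\G$ of at most $2^{\mathcal{O}(r)}$
global polynomials such that at most a fraction $\tau^2$ of the lines is
bad. Here $\ell$ is \emph{bad} if some univariate polynomial $h$ of
degree at most $D$ differs from $G\circ\ell$ for all $G\in\G$, but
$h(u)\in S(\ell(u))$ for at least $\tau|\F|$ values of $u$.
\end{lemma}

\begin{proof}
Put $\xi=\tau^5/4$ and $\zeta=\frac12(\xi/2)^C=2^{-\mathcal{O}(r)}$.
Start with $S'=S$ and $\G=\emptyset$. As long as some global polynomial
$G$ has $G(x)\in S'(x)$ on at least a fraction $\zeta$ of the points,
add it to $\G$ and delete $G(x)$ from every $S'(x)$. Each step decreases
the average size of the sets by at least $\zeta$, so finally
$|\G|\leq\tau^{-2}/\zeta$.

Suppose that more than a fraction $\tau^2$ of the lines is bad. On a bad
line, $h(u)\in S'(\ell(u))$ for at least
$\tau|\F|-|\G|D\geq\tau|\F|/2$ values of $u$. Choose the values $f(x)$
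independently, uniformly from $S'(x)$ if this set is non-empty, and
uniformly from $\F$ otherwise. The average best agreement of $f$ on
lines has expectation at least
$\tau^2\cdot\frac{\tau}{2}\cdot\tau^2=2\xi$. Hence it is at least $\xi$
with probability at least $\xi$. In that case the low-degree test gives
a global polynomial that agrees with $f$ on at least $2\zeta|\F|^M$
points.

By the stopping rule, at least $\zeta|\F|^M$ of these points have
$S'(x)=\emptyset$. At each such point, a fixed polynomial agrees with
$f$ with probability $|\F|^{-1}\leq\zeta/2$. By Hoeffding's inequality
\cite{hoeffding} and a union bound, the probability that any global
polynomial has so many such agreements is at most
$$|\F|^{(D+1)^M}\exp\left(-\zeta^2|\F|^M/2\right)<\xi.$$
This is a contradiction.
\end{proof}

We can now define the queries. Let
$$K=k^{15},\qquad T=4Kr,\qquad L=Kr^2=k^{21},\qquad
E=\lceil\gamma\rho L\rceil.$$
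Let $V$ be the space of polynomials $Q(t,u)$ over $\F$ with degree at
most $TD$ in $t$ and at most $D$ in $u$. We make $q=9\dim V$ queries to
the set $\Omega=\F^M\times\F$, whose size is denoted by $d$. By
(\ref{codepar}),
\begin{equation}
\label{sizes}
\log d=\Theta(k^{10}),\quad q=\Theta(k^{20}),\quad
E/\gamma\geq k^{20.75},\quad E\leq L/2+1.
\end{equation}
Fix a set $B=\{\theta_1,\hdots,\theta_{3Kr}\}$ of distinct elements of
$\F$. The queries are sampled in four steps.

\begin{enumerate}
\item Draw $K$ independent constraints from Lemma \ref{constraints}, and
list their points as $e_1,\hdots,e_{3Kr}$. Let $V_0$ be the subspace of
those $Q\in V$ that satisfy all the equations, when $Q(\theta_j,0)$ is
used as the value at $e_j$.
\item Draw polynomial maps $\alpha,\beta:\F\to\F^M$ of degree less than
$T$, uniformly subject to $\alpha(\theta_j)=e_j$ for all $j$. They
define the surface
$$\Gamma(t,u)=\ell_t(u)=\alpha(t)+u\beta(t).$$
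\item Draw $t_1,\hdots,t_q$ from $\F\setminus B$ without replacement,
and $u_1,\hdots,u_q$ from $\F$ independently. Put
$x_i=\Gamma(t_i,u_i)$ and
$$Z=\{(Q(t_1,u_1),\hdots,Q(t_q,u_q)):Q\in V_0\}\subseteq\F^q.$$
\item Draw $(\lambda_1,\hdots,\lambda_q)$ uniformly from the orthogonal
complement $Z^\perp$. The queries are $z_i=(x_i,\lambda_i)\in\Omega$.
\end{enumerate}

We note two properties of the surface. First, given the constraints, any
$Kr$ of the lines $\ell_t$, $t\notin B$, are independent random lines,
because $T=|B|+Kr$. Second, $G\circ\Gamma\in V$ for every global
polynomial $G$, and $G\circ\Gamma\in V_0$ exactly when $G$ satisfies all
$K$ constraints.

For $X\subseteq\Omega$, the difference from independent uniform queries
is
$$\Delta(X)=\Pr[z_1,\hdots,z_q\notin X]-\left(1-|X|/d\right)^q.$$
The following theorem shows that it is tiny for all $X$, unless the
formula is satisfiable. By (\ref{sizes}), the error $2^{-E}$ is smaller
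than any fixed power of $1/d$.

\begin{theorem}
\label{tuples}
The queries have the following properties.
\begin{itemize}
\item[(a)] If the formula is satisfiable, $\Delta(X)\geq2^{-3E/\gamma}$
for some $X$.
\item[(b)] If it is unsatisfiable, $|\Delta(X)|\leq2^{-E}$ for every
$X$.
\item[(c)] In both cases, $|\Delta(X)|\leq2^{-E}$ whenever $|X|=1$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\phi$ be the indicator function of $\Omega\setminus X$, and let
$\mu=1-|X|/d$ be its mean. With the character
$\psi(y)=(-1)^{\mathrm{Tr}(y)}$ of $\F$, expand
$$\phi(x,\lambda)=\sum_{\sigma\in\F}\hat\phi_x(\sigma)\psi(\lambda\sigma),
\qquad\text{where}\quad\sum_\sigma\hat\phi_x(\sigma)^2\leq1.$$
The average of $\psi(\sum_i\lambda_i\sigma_i)$ over $Z^\perp$ is 1 if
$(\sigma_1,\hdots,\sigma_q)\in Z$, and 0 otherwise. Given steps 1--3,
the probability that all queries avoid $X$ is therefore
$$W=\sum_{(\sigma_1,\hdots,\sigma_q)\in Z}\ \prod_{i=1}^q
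\hat\phi_{x_i}(\sigma_i).$$
Let $W_0=\prod_i\hat\phi_{x_i}(0)$ be the term of the zero vector. Both
$W$ and $W_0$ lie in $[0,1]$, and $\Delta(X)=\Ex W-\mu^q$.

\smallskip
\emph{The zero term.} Let $\nu(\ell)$ be the average of
$\hat\phi_{\ell(u)}(0)-\mu$ over $u\in\F$, so $|\nu|\leq1$. The points
of a random line are uniform and pairwise independent. Hence
$\Ex\nu=0$ and $\Ex|\nu|\leq|\F|^{-1/2}$. Averaging first over the
$u_i$, we get
$$\Ex W_0=\sum_{I\subseteq\{1,\hdots,q\}}\mu^{q-|I|}\,
\Ex\prod_{i\in I}\nu(\ell_{t_i}).$$
The terms with $1\leq|I|\leq Kr$ vanish by independence. If $|I|>Kr$, we
keep $Kr$ factors and bound the others by 1. Such a term has absolute
value at most $|\F|^{-Kr/2}=2^{-rL}$. Thus
\begin{equation}
\label{zeroterm}
|\Ex W_0-\mu^q|\leq2^{q-rL}\leq2^{-L}.
\end{equation}

\smallskip
\emph{Part (a).} Take the polynomial $G$ from Lemma \ref{constraints},
and let
$$X=\{(x,\lambda):\psi(\lambda G(x))=-1\}.$$
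Then $\phi(x,\lambda)=\frac12+\frac12\psi(\lambda G(x))$, so all terms
of $W$ are non-negative. With probability at least
$(1-\rho)^L\geq2^{-2E/\gamma}$, the polynomial satisfies all $K$
constraints, and then $(G(x_1),\hdots,G(x_q))\in Z$. Given the
constraints, $x_1$ is uniform, so this vector is non-zero with
probability at least $1-D/|\F|\geq\frac12$. Its term is at least
$2^{-q}$. By (\ref{zeroterm}) and (\ref{sizes}),
$$\Delta(X)\geq2^{-q-1-2E/\gamma}-2^{-L}\geq2^{-3E/\gamma}.$$

\smallskip
\emph{Part (b).} Apply Lemma \ref{lists} to
$S(x)=\{\sigma:|\hat\phi_x(\sigma)|\geq\tau\}$. The family $\G$ and the
bad lines depend only on $X$. Split $1,\hdots,q$ into consecutive blocks
$I_1,I_2,I_3$ of size $3\dim V$. Consider three events:
\begin{itemize}
\item[(i)] no non-zero $G\in\G$ satisfies all $K$ constraints;
\item[(ii)] fewer than $\tau|\F|$ values $t\notin B$ give a bad line
$\ell_t$;
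\item[(iii)] for $j=1,2$, no non-zero $Q\in V$ vanishes at all
$(t_i,u_i)$ with $i\in I_j$.
\end{itemize}
By Lemma \ref{constraints}, (i) fails with probability at most
$|\G|2^K(1-\gamma\rho)^L$. For (ii), count the ordered $Kr$-tuples of
distinct values $t\notin B$ whose lines are all bad. Their expected
number is at most $(\tau^2|\F|)^{Kr}$, and if (ii) fails, there are at
least $(\tau|\F|/2)^{Kr}$ of them. So (ii) fails with probability at
most $(2\tau)^{Kr}\leq2^{-L}$. For (iii), note that $t_i$ is uniform on
at least $|\F|/2$ values, given the earlier pairs. A fixed $Q\neq0$
therefore vanishes at $(t_i,u_i)$ with conditional probability at most
$(2TD+D)/|\F|\leq|\F|^{-1/2}$. By a union bound over $V$, (iii) fails
with probability at most $2|\F|^{-\dim V/2}\leq2\cdot2^{-L}$.

Now fix the outcome of steps 1 and 2 and the pairs $(t_i,u_i)$ for
$i\in I_1\cup I_2$, so that all three events hold. Write
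$$R_j(Q)=\prod_{i\in I_j}\left|\hat\phi_{x_i}(Q(t_i,u_i))\right|,$$
so that
$$|W-W_0|\leq\sum_{Q\in V_0\setminus\{0\}}R_1(Q)R_2(Q)R_3(Q).$$
By (iii), different $Q$ have different value vectors on $I_1$. Hence
$$\sum_QR_1(Q)^2\leq\prod_{i\in I_1}\sum_\sigma
\hat\phi_{x_i}(\sigma)^2\leq1.$$
The same holds for $R_2$, and the Cauchy--Schwarz inequality gives
$\sum_QR_1(Q)R_2(Q)\leq1$.

It remains to bound the expectation of $R_3(Q)$ for a fixed non-zero
$Q\in V_0$. We have $Q\neq G\circ\Gamma$ for every $G\in\G$. This is
clear for $G=0$, and follows from (i) for $G\neq0$. Consequently, at
most $|\G|TD\leq\tau|\F|$ values of $t$ satisfy
$Q(t,\cdot)=G\circ\ell_t$ for some $G\in\G$. By (ii), at most
$\tau|\F|$ further values give a bad line. For each of the remaining
$t\notin B$, we have $Q(t,u)\in S(\ell_t(u))$ for less than a fraction
$\tau$ of the $u$. The average of $|\hat\phi_{\ell_t(u)}(Q(t,u))|$ over
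$u$ is then at most $2\tau$. Summed over all $t\notin B$, these averages
are at most $4\tau|\F|$. So each factor of $R_3(Q)$ has expectation at
most $8\tau\leq2^{-r}$, given the earlier pairs. Since $|I_3|\geq Kr$,
the expectation of $R_3(Q)$ is at most $2^{-L}$. The same bound follows
for the conditional expectation of $|W-W_0|$.

If one of the three events fails, we use $|W-W_0|\leq1$. Together with
(\ref{zeroterm}), this gives
$$|\Delta(X)|\leq|\G|2^K\exp(-\gamma\rho L)+5\cdot2^{-L}\leq2^{-E},$$
because $\log(|\G|2^K)=o(E)$ and $E\leq L/2+1$.

\smallskip
\emph{Part (c).} If $|X|=1$, then
$|\hat\phi_x(\sigma)|\leq|\F|^{-1}<\tau$ for $\sigma\neq0$, so
$S(x)=\{0\}$ for all $x$. With $\G=\{0\}$ there are no bad lines, and
(i) always holds. The proof of (b) used unsatisfiability only for (i),
and thus it applies in both cases.
\end{proof}

\section{Hard data sets}
\label{secdata}

Suppose that a row has a Poisson distributed number of zeros, placed
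independently and uniformly. Then its attributes are exactly
independent. By Theorem \ref{tuples}, we may replace the rows with $q$
zeros by our queries. However, a random sample from this distribution
would contain significant rules by mere chance. We therefore list the
common rows in their exact proportions, up to rounding, and sample only
the rare ones. This gives the main result.

\begin{theorem}
\label{main}
There are an absolute constant $c>0$ and a randomized algorithm with
running time $2^{(\log N)^{\mathcal{O}(1)}}$ that maps a formula of size
$N$ to a data set with $n\geq N$ rows and $d=n^{o(1)}$ attributes. With
probability $1-o(1)$, the following holds.
\begin{itemize}
\item[(a)] If the formula is satisfiable, some rule has
$$p_F(X\rightarrow A)\leq\exp\left(-n^{1-(\log n)^{-c}}\right).$$
\item[(b)] If it is unsatisfiable, then for every non-empty $X$ and
every $A\notin X$, both $p_F(X\rightarrow A)$ and
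$p_F(X\rightarrow\neg A)$ are within $1/N$ of $\frac12$.
\end{itemize}
\end{theorem}

\begin{proof}
The attributes are the elements of $\Omega$. A tuple in $\Omega^j$
defines a row on which the attributes occurring in the tuple are false
and all others are true. For each $j\geq0$ we create
$n_j=\lfloor2^E/j!\rfloor$ rows from tuples of length $j$. Only
$\mathcal{O}(E)$ of these numbers are non-zero, and the total rounding
error is $\mathcal{O}(E)$. Hence $n=e2^E-\mathcal{O}(E)$.

Put $j_0=\lfloor E/(4\log d)\rfloor$. By (\ref{sizes}),
$$d=n^{o(1)},\qquad d^{j_0}\leq n^{1/4},\qquad j_0!\geq d^{10},\qquad
j_0<q.$$
The tuples are selected as follows.
\begin{itemize}
\item For $j\leq j_0$, run cyclically through $\Omega^j$ until there are
$n_j$ rows.
\item For $j>j_0$, $j\neq q$, draw the tuples independently and
uniformly.
\item For $j=q$, draw them independently from the query distribution of
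Section \ref{sectuples}.
\end{itemize}
This takes time $2^{\mathcal{O}(k^{21})}$. (The distinct elements $t_i$
are drawn by rejection, and a cut-off adds only $o(1)$ to the failure
probability.)

Let $X\subseteq\Omega$ and $\mu=1-|X|/d$. Then $X$ is true on a row
exactly when the tuple avoids $X$. For $j\leq j_0$, the number of such
rows differs from $n_j\mu^j$ by at most $d^j$. For $j>j_0$, its
expectation is $n_j\mu^j$, with an additional $n_q\Delta(X)$ when $j=q$.
The total number of random rows is
$$n'\leq2^E/j_0!\leq n/d^{10}.$$
By Hoeffding's inequality, their contribution to $m(X)$ is within
$\sqrt{n'd}$ of its expectation for all $2^d$ sets $X$, except with
probability $2^{d+1}e^{-2d}=o(1)$. We assume that this is the case.
Since $\sum_jn_j\mu^j=2^Ee^\mu-\mathcal{O}(E)$, we get, uniformly in
$X$,
\begin{equation}
\label{freq}
P(X)=e^{-|X|/d}+\frac{n_q}{n}\Delta(X)+
\mathcal{O}\left(n^{-1/2}d^{-4}\right).
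\end{equation}
If $|\Delta(X)|\leq2^{-E}$, the middle term is at most $1/n$ in absolute
value and is absorbed into the error. By Theorem \ref{tuples}(c), every
single attribute thus has
\begin{equation}
\label{single}
P(A)=e^{-1/d}+\mathcal{O}\left(n^{-1/2}d^{-4}\right).
\end{equation}
Every $X$ is true on the $n_0$ rows without zeros. Together with
(\ref{single}), this shows that each non-empty $X$ satisfies
\begin{equation}
\label{margins}
P(X)\geq\frac13,\qquad P(\neg X)\geq\frac1{2d}.
\end{equation}

\smallskip
\emph{Part (a).} Take $X=\{A_1,\hdots,A_l\}$ from Theorem
\ref{tuples}(a). We have $n_q/n\geq1/(6\,q!)$, and
$\log(d\cdot q!)=o(E/\gamma)$ by (\ref{sizes}). As $\gamma\to\infty$,
(\ref{freq}) and (\ref{single}) give
$$P(X)-\prod_{i=1}^lP(A_i)\geq
\frac{2^{-3E/\gamma}}{6\,q!}-\mathcal{O}(n^{-1/2})\geq
d\,n^{-4/\gamma}.$$
With $X_i=\{A_1,\hdots,A_i\}$, the left side equals the telescoping sum
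$$\sum_{i=2}^l\delta(X_{i-1},A_i)\prod_{j>i}P(A_j).$$
Hence $\delta(X_{i-1},A_i)\geq n^{-4/\gamma}$ for some $i\geq2$.
Hoeffding's inequality for sampling without replacement
\cite{hoeffding} now gives
$$p_F(X_{i-1}\rightarrow A_i)\leq
\exp\left(-2n\,\delta(X_{i-1},A_i)^2\right)\leq
\exp\left(-n^{1-8/\gamma}\right).$$
Since $\log n\leq k^{21}$ and $\gamma\geq k^{c_0}$, the claim follows
with $c=c_0/22$.

\smallskip
\emph{Part (b).} By Theorem \ref{tuples}(b), the middle term of
(\ref{freq}) is absorbed for every set. The main term is multiplicative
over disjoint sets, so for $A\notin X$,
\begin{equation}
\label{nolev}
|\delta(X,A)|=\mathcal{O}\left(n^{-1/2}d^{-4}\right).
\end{equation}
The observed count $m(XA)$ exceeds the mean of the hypergeometric
distribution in Fisher's test by $n\delta(X,A)$. By (\ref{margins}), the
variance of this distribution is
$$s^2=\frac{n^2}{n-1}P(X)P(\neg X)P(A)P(\neg A)\geq\frac{n}{36d^2}.$$
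A hypergeometric variable is distributed as a sum of independent
Bernoulli variables \cite{vatutin}. The Berry--Esseen theorem therefore
gives, with $\Phi$ the standard normal distribution function,
$$p_F(X\rightarrow A)=1-\Phi\left(\frac{n\delta(X,A)}{s}\right)+
\mathcal{O}\left(\frac1s\right)=\frac12+\mathcal{O}(d^{-3}).$$
For $\neg A$, the leverage changes sign and the variance is the same.
The claim follows, because $d\geq2^k\geq N$.
\end{proof}

The theorem rules out several natural guarantees for the search at once.

\begin{corollary}
\label{search}
Assume that $NP$ does not have bounded-error randomized
quasi-polynomial algorithms. Fix $0<\epsilon<1$ and a significance level
$0<p^*<\frac12$. Then no bounded-error randomized quasi-polynomial
algorithm can do any of the following:
\begin{enumerate}
\item distinguish data sets where some rule has
$p_F\leq\exp(-n^{1-\epsilon})$ from those where every rule has
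$p^*<p_F<1-p^*$;
\item find a rule with $p_F\leq p^*$ in every data set that contains a
rule with $p_F\leq\exp(-n^{1-\epsilon})$;
\item compute a number between $\mathrm{OPT}/n^{1-\epsilon}$ and
$\mathrm{OPT}$, where $\mathrm{OPT}$ is the largest value of $-\ln p_F$
over all rules;
\item list all rules with $p_F\leq p^*$, even if the time may be
quasi-polynomial in the combined size of the data and the output.
\end{enumerate}
\end{corollary}

\begin{proof}
Each of the tasks separates the two cases of Theorem \ref{main}. For the
first this is immediate. For the second, we evaluate $p_F$ of the
returned rule exactly, which takes polynomial time. For the third,
$\mathrm{OPT}\geq n^{1-o(1)}$ in case (a) and $\mathrm{OPT}<1$ in case
(b). For the fourth, we run the algorithm for the time that it is
allowed when the output is empty, and check whether it has stopped
without listing a rule. A composition of quasi-polynomial time bounds is
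quasi-polynomial, so satisfiability would have a randomized
quasi-polynomial algorithm.
\end{proof}

We note that the hardness is not caused by small counts or by the choice
of the exact test. By (\ref{margins}), all four expected counts of every
rule are at least $n/(4d^2)=n^{1-o(1)}$. The measure
$$\chi^2=\frac{n\,\delta(X,A)^2}{P(X)P(\neg X)P(A)P(\neg A)}$$
is at least $n^{1-o(1)}$ for some rule in case (a). By (\ref{nolev}), it
is $o(1)$ for all rules in case (b). Under the same assumption, the
largest $\chi^2$-value over all rules therefore cannot be approximated
within a factor $n^{1-\epsilon}$ in quasi-polynomial time.

\section{Conclusions}
\label{secconcl}

We have shown that a data set can hide a dependency whose $p$-value is
nearly as small as possible. Unless $NP$ has randomized quasi-polynomial
algorithms, such data cannot in general be told apart, in
quasi-polynomial time, from data where every rule has a $p$-value close
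to one half. Faster tests and better pruning remain useful in practice,
but under this assumption they cannot guarantee even a single
significant discovery. Any such guarantee has to rest on properties of
the data.

The result has three limits. The reduction is randomized and
quasi-polynomial, and we do not know whether the same gap is $NP$-hard
under polynomial-time reductions. The construction uses attributes that
are nearly always true, and antecedents without negations. Finally, the
hidden rule has $p_F\leq\exp(-n^{1-o(1)})$. We leave open whether a
significant rule can always be found efficiently when some rule has
$p_F\leq e^{-an}$ for a fixed $a>0$.

\end{document}
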